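\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{hyp}{Assumption}[section]

\title{The price of exact resolution invariance\\ in Gaussian entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport relative to a Gaussian reference process assigns a coupling to each pair of times along a curve of Gaussian marginals. Dynamics built on these couplings can be exactly invariant under the insertion and removal of observation times only if the couplings are all two-time laws of a single process. We determine what this demands of the reference in dimension $d\ge2$, when it is to hold for every curve in a neighbourhood of a given smooth one. Suppose that the regularization parameter $\eps$ is small and that the reference does not cancel the transport term. We prove that its covariance at any two fixed times must have $d-1$ eigenvalues of order at most $\eps^3,\eps^9,\dots,\eps^{3^{d-1}}$. This excludes isotropic references and forces the couplings toward Knothe--Rosenblatt maps. All these exponents are sharp. For any Mat\'ern smoothness, we construct a reference that attains them and whose optimal couplings, for every curve in a Sobolev neighbourhood, are the two-time laws of a Gaussian process with that smoothness.
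\end{abstract}

\section{Introduction}

\paragraph{Background.}
In trajectory inference, the laws of a process are known at several times, while the dependence across times is not. Optimal transport supplies this dependence for one pair of times at once. Between Gaussian measures, its entropic version has a closed form \cite{janati,mallasto}, which Freulon, Georgakis and Panaretos \cite{fgp} extended to correlated Gaussian references. They propose to draw all the references from one Gaussian process, and to glue the optimal couplings of consecutive times into a Markov chain. They advocate this on two grounds \cite[Sec.~5.1 and 6]{fgp}. The reconstruction should be qualitatively insensitive to the time grid, a property they call resolution invariance. Its regularity should also be tunable, for instance through a Mat\'ern reference.

Markov gluing is now known to have limitations on both counts. For an Ornstein--Uhlenbeck reference, Georgakis and Panaretos \cite[Sec.~7]{gp} show that bisecting an interval changes the joint law of its endpoints. For rough fractional references, the glued chains decorrelate as the mesh vanishes; see Ley \cite{ley} and \cite[Prop.~F.1]{gp}. These results leave open whether another reference, together with another way of assembling its couplings, can do better.

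Without regularization there is a classical obstruction. Optimal maps compose to optimal maps only for special families of measures \cite{boissard,pz}. For Gaussian measures, the defect around a loop is the holonomy studied in \cite{uhlmann,ag}. Triangular (Knothe--Rosenblatt) maps do compose, and Carlier, Galichon and Santambrogio \cite{cgs} obtained them as limits of optimal maps for costs with widely separated weights. Regularization offers two remedies: its noise can absorb some holonomy, and an anisotropic reference can reduce the holonomy by imitating such weights. In this work we find the exact balance between the two.

\paragraph{Exact resolution invariance.}
Let $\mu_t=N_d(A_t)$, $t\in[0,1]$, be centered Gaussian measures with full-rank covariances. Let $(Z_t)$ be a centered Gaussian process in $\R^d$ such that, for $s\neq t$, the covariance $\Sigma_{st}$ of the pair $(Z_s,Z_t)$ has full rank. For $\eps>0$, the coupling studied in \cite{fgp} is
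\begin{equation}\label{eq:eot}
\pi_{st}:=\operatorname*{arg\,min}_{\pi\in\Pi(\mu_s,\mu_t)}\ \int\|x-y\|^2\,d\pi(x,y)+2\eps\KL\big(\pi\,|\,N_{2d}(\Sigma_{st})\big).
\end{equation}
Consider any procedure, Markovian or not, that returns for each finite grid a joint law with the couplings \eqref{eq:eot} at consecutive times. Call it \emph{exactly resolution invariant} if removing times from the grid amounts to marginalizing this law. Comparison with the grid $\{s,t\}$ shows that every pair of times, consecutive or not, must then have law $\pi_{st}$. By Kolmogorov's extension theorem, such a procedure exists if and only if
\begin{equation}\label{eq:coherent}
\text{there is a process $(X_t)_{t\in[0,1]}$ with $(X_s,X_t)\sim\pi_{st}$ for all $s\neq t$.}
\end{equation}
When \eqref{eq:coherent} holds we say that the reference is \emph{coherent along the curve} $A=(A_t)$. A reference is normally chosen before the marginals are known precisely, so we ask for coherence along all curves in a neighbourhood of a given one.

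\paragraph{Outline and contributions.}
Section \ref{sec:setup} reduces \eqref{eq:eot} to one interaction matrix per pair of times. It also shows that, for invertible interactions, neither Markov gluing nor coherence along all curves is possible. Section \ref{sec:lower} contains our lower bound. If the interactions are large and the couplings at three times are compatible on an open set of marginals, each singular value of the interactions must dominate the cube of the next. For a reference that does not cancel the transport term (Assumption \ref{hyp}), the smallest eigenvalue of $\Sigma_{st}$ is then $O(\eps^{3^{d-1}})$. In Section \ref{sec:upper} we construct references that match this bound and are coherent on the whole time interval, throughout a Sobolev neighbourhood whose size does not depend on $\eps$. The resulting process has any prescribed Mat\'ern smoothness. Section \ref{sec:discussion} discusses the scope of these results, and the appendix collects facts on Mat\'ern kernels.

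The exponent three has a simple explanation. If two coordinates carry noise of variances $\delta\ll\delta'$, the holonomy in their plane has size $\delta/\delta'$. The noise can absorb a defect of size $\sqrt{\delta\delta'}$. The first quantity is below the second exactly when $\delta\le\delta'^3$.

\paragraph{Notation.}
We write $S_d^{++}$ for the positive-definite $d\times d$ matrices, $\le$ for the order on symmetric matrices, and $\|M\|$ for the operator norm. The singular values of $M$ are $\sigma_1(M)\ge\dots\ge\sigma_d(M)$. For $R\in S_d^{++}$ we set $|x|_R:=(x^TRx)^{1/2}$. The minimum and maximum of two indices are $a\wedge b$ and $a\vee b$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants whose dependence is specified in each proof. They never depend on $\eps$.

\section{Matrix formulation and first obstructions}\label{sec:setup}

\subsection{The interaction matrix}

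Let $\Gamma_{st}$ be the upper-right $d\times d$ block of $\Sigma_{st}^{-1}$. We call
\[
\Lambda_{st}:=\eps^{-1}I-\Gamma_{st}
\]
the \emph{interaction} between $s$ and $t$. It equals $M_\eps/\eps$ in the notation of \cite{fgp}, and $\Lambda_{ts}=\Lambda_{st}^T$. By \cite[Lem.~2.3, Lem.~3.1, Prop.~3.1]{fgp}, $\pi_{st}$ is the unique nondegenerate Gaussian coupling of $\mu_s$ and $\mu_t$ whose inverse covariance has upper-right block $-\Lambda_{st}$. For an arbitrary real matrix $\Lambda$, we denote this coupling of $N_d(A)$ and $N_d(B)$ by $\pi_\Lambda(A,B)$.

Choose square factors $A=LL^T$ and $B=L'L'^T$, and write the cross-covariance as $LVL'^T$. By block inversion, the condition defining $\pi_\Lambda(A,B)$ reads
\begin{equation}\label{eq:foc}
\|V\|<1,\qquad V(I-V^TV)^{-1}=N,\qquad\text{where } N:=L^T\Lambda L'.
\end{equation}
Hence $V$ has the singular vectors of $N$ and singular values $\psi(\sigma_a(N))$, where $\psi:[0,\infty)\to[0,1)$ is the inverse of $v\mapsto v/(1-v^2)$. This form of the solution appears in \cite{yun,gp}. We will use that
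\begin{equation}\label{eq:psi}
1-\psi(\sigma)^2=\frac{\psi(\sigma)}{\sigma},\qquad 1-\psi(\sigma)\le\frac1{2\sigma}.
\end{equation}

The next lemma splits the coupling into a transport map and a noise.

\begin{lem}\label{lem:split}
Let $\Lambda$ be invertible, let $F\in S_d^{++}$ be the solution of $FAF=\Lambda B\Lambda^T$, and set $T_\Lambda(A,B):=T:=F^{-1}\Lambda$.
\begin{enumerate}
\item[(i)] We have $T=LUL'^{-1}$, where $U$ is the orthogonal polar factor of $N$. In particular $TBT^T=A$.
\item[(ii)] If $(X,X')\sim\pi_\Lambda(A,B)$ and $D:=TX'-X$, then $\Cov(D)\le F^{-1}$ and $\E[DX^T]=-\frac12\Cov(D)$.
\item[(iii)] If $\frac12I\le A,B\le\frac32I$ and $P:=(\Lambda\Lambda^T)^{1/2}$, then $P/\sqrt3\le F\le\sqrt3P$.
\end{enumerate}
\end{lem}

\begin{proof}
The solution is $F=L^{-T}(NN^T)^{1/2}L^{-1}$, which gives (i). Since $UV^T=(VV^T)^{1/2}$, we find
\[
\Cov(D)=2L\big(I-(VV^T)^{1/2}\big)L^T=-2\,\E[DX^T].
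\]
By \eqref{eq:psi} this is at most $L(NN^T)^{-1/2}L^T=F^{-1}$. Under the hypothesis of (iii), the equation for $F$ gives $P^2/3\le F^2\le3P^2$. We conclude by operator monotonicity of the square root.
\end{proof}

A reference with $\Gamma_{st}=\eps^{-1}I$ cancels the transport term and produces independent variables. Our lower bound excludes such cancellation through a quantitative form of the invertibility assumption of \cite{fgp}.

\begin{hyp}[No cancellation]\label{hyp}
For all $s\ne t$, $\sigma_d(\Lambda_{st})\ge1/(2\eps)$.
\end{hyp}

This holds if $\eps\|\Gamma_{st}\|\le1/2$. It also holds for every $\eps$ if $\Gamma_{st}+\Gamma_{st}^T\le0$, because then $x^T\Lambda_{st}x\ge\|x\|^2/\eps$. The second case covers the product reference, the independent-coordinate references of \cite[Sec.~4.3]{fgp}, and all the references in the experiments of that paper.

\subsection{Two obstructions at three times}

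Label three distinct times $1,2,3$, and write $\pi_{ij}=\pi_{\Lambda_{ij}}(A_i,A_j)$. We call these couplings \emph{compatible} if they are the pair marginals of one law on $(\R^d)^3$. We first check that the failure of Markov gluing observed in \cite[Sec.~7]{gp} is the rule.

\begin{prop}\label{prop:markov}
Let $\Lambda_{12}$ and $\Lambda_{23}$ be invertible, and fix $A_1,A_3$. There is at most one $A_2$ for which the Markov chain with transitions $\pi_{12}$ and $\pi_{23}$ has endpoint law $\pi_{13}$.
\end{prop}

\begin{proof}
The chain has density $\pi_{12}\pi_{23}/\mu_2$. Given $(X_1,X_3)$, the variable $X_2$ is therefore Gaussian, with some covariance $S$ and with mean $S(\Lambda_{12}^TX_1+\Lambda_{23}X_3)$. Integrating out $X_2$ shows that the endpoints have interaction $\Lambda_{12}S\Lambda_{23}$. If their law is $\pi_{13}$, then $S=\Lambda_{12}^{-1}\Lambda_{13}\Lambda_{23}^{-1}$. This determines the joint law, and hence $A_2$.
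\end{proof}

Second, even without the Markov property, compatibility can only be local in the marginals.

\begin{prop}\label{prop:global}
Suppose that $\lambda:=\min_{i<j}\sigma_d(\Lambda_{ij})$ is positive, and label the times so that it is attained by $\Lambda_{12}$. If $\kappa>4/\psi(\lambda)$, the couplings are incompatible for $A_1=A_2=I$ and $A_3=\kappa^2I$.
\end{prop}

\begin{proof}
Suppose that a joint law exists. Let $\Pi_i$ be the orthogonal projection of $L^2$ onto the span of the coordinates of $X_i$. The norm $\|\Pi_i-\Pi_j\|$ is the sine of the largest principal angle between these spans, so its square is $1-\sigma_d(V_{ij})^2$. By \eqref{eq:psi}, $\|\Pi_1-\Pi_2\|^2=\psi(\lambda)/\lambda$, while $\|\Pi_i-\Pi_3\|^2\le1/(\kappa\lambda)$ for $i=1,2$. The triangle inequality yields $\kappa\psi(\lambda)\le4$.
\end{proof}

\section{Lower bound for Gaussian references}\label{sec:lower}

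We now state the main lower bound. It places no structural restriction on the interactions.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $\bar A_1,\bar A_2,\bar A_3\in S_d^{++}$ and $r>0$. There are constants $c,\lambda_*>0$, depending only on these data, with the following property. Let $\Lambda_{12},\Lambda_{13},\Lambda_{23}$ be real matrices, and set
\[
\lambda_a:=\min\{\sigma_a(\Lambda_{12}),\sigma_a(\Lambda_{13})\}.
\]
Assume that $\lambda_d\ge\lambda_*$, and that the three couplings are compatible for all $A_i\in S_d^{++}$ with $\|A_i-\bar A_i\|\le r$. Then, for $1\le a<d$ and $j=2,3$,
\begin{equation}\label{eq:cubic}
\lambda_a\ge c\,\lambda_{a+1}^3,\qquad\qquad \sigma_a(\Lambda_{1j})\ge c\,\lambda_d^2\,\sigma_{a+1}(\Lambda_{1j}).
\end{equation}
\end{thm}

Before giving the proof, we translate the statement into a bound on the reference process.

\begin{cor}\label{cor:lower}
Let $d\ge2$, let $\bar A:[0,1]\to S_d^{++}$ be smooth, and let $\mathcal N$ be a neighbourhood of $\bar A$ in a Sobolev space of order greater than $1/2$. For fixed $s\ne t$, there are $K,\eps_0>0$ with the following property. If $\eps\le\eps_0$, then every reference that satisfies Assumption \ref{hyp} and is coherent along all curves in $\mathcal N$ obeys, for $1\le a<d$:
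\begin{enumerate}
\item[(i)] the $a$-th smallest eigenvalue of $\Sigma_{st}$ is at most $K\eps^{3^{d-a}}$;
\item[(ii)] $\sigma_{a+1}(\Lambda_{st})\le K\eps^2\sigma_a(\Lambda_{st})$.
\end{enumerate}
The reference may depend on $\eps$ and on $\mathcal N$.
\end{cor}

\begin{proof}
Fix a third time. By adding bump functions to $\bar A$, we can prescribe the marginals at the three times freely in balls of some fixed radius. Theorem \ref{thm:lower} thus applies with $\lambda_d\ge1/(2\eps)$. This gives (ii) and, by iteration, $\sigma_a(\Lambda_{st})\gtrsim\eps^{-3^{d-a}}$. Finally, $\sigma_a(\Sigma_{st}^{-1})\ge\sigma_a(\Gamma_{st})\ge\sigma_a(\Lambda_{st})-1/\eps$, which gives (i) for small $\eps$.
\end{proof}

\begin{rem}[Isotropic references]
The experiments in \cite{fgp} use references for which $\Lambda_{st}$ is a multiple of the identity. For small $\eps$, conclusion (ii) excludes every such reference satisfying Assumption \ref{hyp}, whatever its time kernel.
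\end{rem}

\begin{rem}[Triangular maps]
In the singular bases of $\Lambda_{st}$, the symmetry of $F$ in Lemma \ref{lem:split} gives $T_{ab}=T_{ba}\,\sigma_b(\Lambda_{st})/\sigma_a(\Lambda_{st})$. By (ii), for marginals in a compact subset of $S_d^{++}$, the entries of $T$ above the diagonal are $O(\eps^2)$. Its diagonal is positive, and the noise has covariance $O(\eps)$. As $\eps\to0$, the couplings of a coherent reference therefore approach Knothe--Rosenblatt couplings in these bases.
\end{rem}

We now prove Theorem \ref{thm:lower}.

\begin{proof}
Replacing $X_i$ by $\bar A_i^{-1/2}X_i$ replaces $\Lambda_{ij}$ by $\bar A_i^{1/2}\Lambda_{ij}\bar A_j^{1/2}$, which changes singular values by bounded factors. After shrinking $r$, we may thus assume that $\bar A_i=I$ and $r\le1/2$. Below, $A$ and $B$ range over the ball $\|\cdot-I\|\le r$, and constants depend only on $d$ and $r$. Set
\[
P:=(\Lambda_{12}\Lambda_{12}^T)^{1/2},\quad Q:=(\Lambda_{13}\Lambda_{13}^T)^{1/2},\quad R:=P^{-1}+Q^{-1},\quad\theta:=\|R\|\le2/\lambda_*.
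\]
We choose $\lambda_*$ large, so that $\theta$ is as small as needed. The hypotheses are symmetric in the times $2$ and $3$, so every estimate below also holds with $P$ and $Q$ exchanged.

We write $O_R$ for any matrix $R^{1/2}\Xi R^{1/2}$ with $\|\Xi\|\lesssim1$. We also use the submultiplicative norm
\[
\|M\|_R:=\|R^{-1/2}MR^{1/2}\|=\sup_{x\neq0}|M^Tx|_R/|x|_R .
\]
The following rules are immediate. If $\|M\|\lesssim1$, then $O_RMO_R=\theta\,O_R$ and $\|O_RM\|_R\lesssim\theta$. If $\|M\|_R\lesssim1$, then $MO_RM^T=O_R$. For small $\theta$, $(I+O_R)^{-1}=I+O_R$.

\medskip
\emph{Step 1: compatibility bounds the holonomy.}
Take $(A_1,A_2,A_3)=(A,B,I)$ and a joint law $(X_1,X_2,X_3)$. Put
\[
T_2(A,B):=T_{\Lambda_{12}}(A,B),\qquad T_3(A):=T_{\Lambda_{13}}(A,I),\qquad D_j:=T_jX_j-X_1 .
\]
The matrix $C(B):=\E[X_2X_3^T]$ does not depend on $A$. By Lemma \ref{lem:split}, $\Cov(D_j)\le\sqrt3R$ and $\E[D_jX_1^T]=O_R$. By the Cauchy--Schwarz inequality, $\E[D_2D_3^T]=O_R$. Hence
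\[
T_2\,C(B)\,T_3^T=\E[(X_1+D_2)(X_1+D_3)^T]=A+O_R .
\]
As $T_3T_3^T=A$, this reads
\[
H(A,B):=T_2(A,B)\,C(B)\,T_3(A)^{-1}=I+O_RA^{-1}.
\]
To eliminate $C(B)$, introduce
\[
G_P(A,B):=T_2(A,B)\,T_2(I,B)^{-1},\qquad G_Q(A):=T_3(A)\,T_3(I)^{-1}.
\]
Both matrices satisfy $GG^T=A$, and
\begin{equation}\label{eq:GH}
G_P(A,B)=H(A,B)\,G_Q(A)\,H(I,B)^{-1}.
\end{equation}

\emph{Step 2: two consequences of \eqref{eq:GH}.}
Abbreviate $G_P(A):=G_P(A,I)$. With $F$ as in Lemma \ref{lem:split} for $B=I$, we have $G_P(A)=F^{-1}P$. Part (iii) of that lemma gives $G_PP^{-1}G_P^T=F^{-1}PF^{-1}\le3P^{-1}$. The same holds for $Q$, so
\begin{equation}\label{eq:own}
|G_P(A)^Tx|_{P^{-1}}\le\sqrt3\,|x|_{P^{-1}},\qquad|G_Q(A)^Tx|_{Q^{-1}}\le\sqrt3\,|x|_{Q^{-1}}.
\end{equation}
Let $g:=\|G_Q(A)\|_R$. By \eqref{eq:GH}, $\|G_P(A)-G_Q(A)\|_R\lesssim\theta g$. Moreover,
\[
|G_Q^Tx|_R\le|G_Q^Tx|_{Q^{-1}}+|G_P^Tx|_{P^{-1}}+|(G_Q-G_P)^Tx|_R .
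\]
Thus $g\le2\sqrt3+O(\theta)g$, and $g\le4$ for small $\theta$. Our first consequence is
\begin{equation}\label{eq:close}
\|G_P(A)\|_R\lesssim1,\qquad\|G_P(A)-G_Q(A)\|_R\lesssim\theta .
\end{equation}
Next, \eqref{eq:GH} and $g\le4$ give
\[
G_P(A,B)\,G_Q(A)^T=(I+O_RA^{-1})\,G_Q(I+O_R)G_Q^T=A+O_R .
\]
Multiply this identity on the right by $A^{-1}$ and by the transpose of its instance $B=I$. Since $G_Q^TA^{-1}G_Q=I$, we obtain the second consequence:
\begin{equation}\label{eq:square}
G_P(A,B)\,G_P(A)^T=A+O_R .
\end{equation}

\emph{Step 3: the two interactions have aligned singular vectors.}
Let $(e_a)$ and $(f_a)$ be orthonormal eigenbases of $P$ and $Q$, ordered by decreasing eigenvalues. Write $p_a:=\sigma_a(P)$, and express matrices and vectors in the basis $(e_a)$. We claim that
\begin{equation}\label{eq:align}
|e_n|_R\lesssim\lambda_n^{-1/2}\qquad\text{for } 1\le n\le d .
\end{equation}

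Call a matrix $M$ \emph{tame} if
\[
\|M\|_R\lesssim1\qquad\text{and}\qquad|M^Tx|_{Q^{-1}}\lesssim|x|_{Q^{-1}}+\theta|x|_R\quad\text{for all }x.
\]
Sums, products and bounded multiples of tame matrices are tame. By \eqref{eq:own} and \eqref{eq:close}, each $G_P(A)$ is tame.

For $A=I+re_ae_a^T$ we have $G_P(A)=A^{1/2}$, so $e_ae_a^T$ is tame. Now let $a<b$, $A=I+r(e_ae_b^T+e_be_a^T)$ and $G=G_P(A)$. This matrix is block diagonal, with one block on the indices $\{a,b\}$. As $GP^{-1}=F^{-1}$ is symmetric, $|G_{ab}|=(p_b/p_a)|G_{ba}|\le|G_{ba}|$. Therefore
\[
r=(GG^T)_{ab}=G_{aa}G_{ba}+G_{ab}G_{bb}\le2\|G\|\,|G_{ba}|\le3|G_{ba}| .
\]
Since $e_be_b^TGe_ae_a^T=G_{ba}\,e_be_a^T$, the matrix $e_be_a^T$ is tame. We have shown that
\begin{equation}\label{eq:tame}
|x_b|\,|e_a|_{Q^{-1}}\lesssim|x|_{Q^{-1}}+\theta|x|_R\qquad\text{for all } a\le b\text{ and all }x.
\end{equation}

Fix $n$ and let $m:=\max_{a\le n}\max\{|e_a|_R,|f_a|_R\}$. By a dimension count, there is a unit vector $x$ in
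\[
\operatorname{span}(f_1,\dots,f_n)\cap\operatorname{span}(e_n,\dots,e_d).
\]
It satisfies $|x|_{Q^{-1}}\le\lambda_n^{-1/2}$ and $|x|_R\le\sqrt d\,m$, and $|x_b|\ge d^{-1/2}$ for some $b\ge n$. For $a\le n$ we also have $|e_a|_{P^{-1}}\le\lambda_n^{-1/2}$. Hence \eqref{eq:tame} gives $|e_a|_R\lesssim\lambda_n^{-1/2}+\theta m$. By symmetry, the same bound holds for $f_a$. Thus $m\lesssim\lambda_n^{-1/2}+\theta m$, and \eqref{eq:align} follows for small $\theta$.

\medskip
\emph{Step 4: computing the holonomy in a plane.}
An orthogonal change of coordinates at time $2$ preserves the ball of marginals, so we may assume $\Lambda_{12}=P$. Fix $a<d$, and put $\gamma:=r/3$ and $z:=p_{a+1}/p_a\in(0,1]$. Take $A=LL^T$ and $B=L'L'^T$, where $L$ and $L'$ are the identity outside the plane of $e_a,e_{a+1}$, and in this plane
\[
L=\begin{pmatrix}\alpha&0\\0&1\end{pmatrix},\qquad L'=\begin{pmatrix}1&0\\\gamma&1\end{pmatrix},\qquad L^TPL'=p_a\begin{pmatrix}\alpha&0\\\gamma z&z\end{pmatrix}.
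\]
For $1\le\alpha\le1+\gamma$, both $A$ and $B$ lie in the ball. The polar factor of $L^TPL'$ is the rotation $\Rot(\phi(\alpha))$ of this plane, with
\[
\phi(\alpha)=\arctan\frac{\gamma z}{\alpha+z},\qquad-\phi'(\alpha)=\frac{\gamma z}{(\alpha+z)^2+\gamma^2z^2}\ge\frac{\gamma z}5 .
\]
Take $\alpha=1+\gamma$ and $\omega:=\phi(\alpha)-\phi(1)$, so that $\gamma^2z/5\le|\omega|<\pi/2$. By Lemma \ref{lem:split}(i), $G_P(A,B)=L\Rot(\omega)$ and $G_P(A)=L$. The $(a+1,a)$ entry of \eqref{eq:square} is therefore $\alpha\sin\omega$ on the left, while that of $A$ is zero. With \eqref{eq:align}, we get
\begin{equation}\label{eq:ratio}
\frac{\sigma_{a+1}(\Lambda_{12})}{\sigma_a(\Lambda_{12})}=z\lesssim|e_a|_R\,|e_{a+1}|_R\lesssim(\lambda_a\lambda_{a+1})^{-1/2}.
\end{equation}
The same bound holds for $\Lambda_{13}$. Apply it to whichever of the two matrices attains the minimum $\lambda_a$. This gives $\lambda_{a+1}/\lambda_a\lesssim(\lambda_a\lambda_{a+1})^{-1/2}$, that is, $\lambda_{a+1}^3\lesssim\lambda_a$. It follows that $\lambda_a\lambda_{a+1}\gtrsim\lambda_d^4$, and \eqref{eq:ratio} yields the second inequality in \eqref{eq:cubic}.
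\end{proof}

\section{References that attain the bound}\label{sec:upper}

\subsection{The construction}

Fix $\nu>0$. Let $k(s,t)$ be the Mat\'ern correlation kernel on $[0,1]$, with spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+1/2$, with an equivalent norm \cite[Ch.~10]{wendland}. Set $u:=1-k$, so that $u(t,t)=0$ and $0<u(s,t)\le2$ for $s\ne t$.

Let $\bar A:[0,1]\to S_d^{++}$ be smooth, with lower triangular Cholesky factors $\bar L_t$. For $\beta\in(0,1/2)$ and $\eps\in(0,1]$, put
\[
\delta_a:=(\beta\eps)^{3^{d-a}},\qquad\Delta:=\diag(\delta_1,\dots,\delta_d).
\]
Let $W^1,\dots,W^d$ be independent centered Gaussian processes with correlation kernels
\[
\rho_a:=1-\delta_au=(1-\delta_a)+\delta_ak .
\]
Each is the sum of a random constant and a small Mat\'ern process. Our reference is
\begin{equation}\label{eq:ref}
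Z_t:=\bar L_tW_t .
\end{equation}
For $\bar A\equiv I$, its pair laws belong to the independent-coordinate class of \cite[Sec.~4.3]{fgp}. Separating the scales of the coordinates follows the idea of \cite{cgs}; the rate of separation is dictated by Theorem \ref{thm:lower}.

\begin{thm}\label{thm:upper}
There is $\beta>0$, depending only on $d$, $\nu$ and $\bar A$, such that the following holds for every $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] The reference \eqref{eq:ref} is coherent along every curve $A$ with $\max_{a,b}\|A_{ab}-\bar A_{ab}\|_{\mathcal H}\le\beta$.
\item[(ii)] For such a curve, with Cholesky factors $L_t$, the process in \eqref{eq:coherent} can be taken Gaussian, of the form $X_t=L_t\xi_t$. In the order of positive-semidefinite kernels, the covariance of $\xi$ lies between $\frac12$ and $\frac32$ times that of $W$.
\item[(iii)] The reference satisfies Assumption \ref{hyp}. For $s\ne t$ and $1\le a\le d$, both $1/\sigma_a(\Lambda_{st})$ and the $a$-th smallest eigenvalue of $\Sigma_{st}$ are of order $\eps^{3^{d-a}}u(s,t)$, with constants depending only on $d$, $\nu$ and $\bar A$.
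\end{enumerate}
\end{thm}

\begin{rem}[Sharpness]
The neighbourhood in (i) does not depend on $\eps$. By (iii), none of the exponents in Theorem \ref{thm:lower} or Corollary \ref{cor:lower} can be improved.
\end{rem}

\begin{rem}[Regularity]
By (ii), every finite difference of $\xi$ has the same variance as that of $W$, up to a factor between $\frac12$ and $\frac32$. The reconstruction therefore has exactly the mean-square regularity of the Mat\'ern kernel, for any $\nu>0$. This includes the rough range $\nu<1/2$ and the differentiable range $\nu>1$.
\end{rem}

\subsection{Solving all the pairwise problems at once}

We solve \eqref{eq:foc} simultaneously for all $(s,t)$, by working in an algebra of kernels. Lemma \ref{lem:algebra} provides a commutative unital Banach algebra $\mathcal B$ of real functions on $[0,1]^2$, under pointwise multiplication, whose norm measures domination by $k$. In this subsection, $O(\cdot)$ refers to that norm, entry by entry, and constants depend only on $d$, $\nu$ and $\bar A$. Transposition acts on matrix indices and not on the times.

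\begin{lem}\label{lem:graded}
Let $J$ be a $d\times d$ matrix over $\mathcal B$ with $J_{ab}=2\delta_{a\wedge b}\,(\one_{a=b}+O(\beta))$. If $\beta$ is small enough, there is a matrix $V$ over $\mathcal B$ such that $JV$ is symmetric and
\begin{gather}
I-V^TV=u\,JV,\label{eq:riccati}\\
V=I-u\Delta+\Delta^{1/2}\,O(\beta)\,\Delta^{1/2},\qquad JV=\Delta^{1/2}\big(2I+O(\beta)\big)\Delta^{1/2}.\label{eq:form}
\end{gather}
\end{lem}

\begin{proof}
Define weights $w_{aa}:=\delta_a$ and, for $a<b$, $w_{ab}=w_{ba}:=\delta_a/\delta_b$. For all indices $a,b,m$,
\begin{align}
&\delta_{a\wedge b}\le w_{ab}\le\sqrt{\delta_a\delta_b}\le\beta,\label{eq:w1}\\
&w_{ma}w_{mb}\le w_{ab},\quad\text{and}\quad w_{ma}w_{mb}\le\beta w_{ab}\ \text{ if } m\in\{a,b\},\label{eq:w2}\\
&\delta_{b\wedge m}\,w_{ma}\le\delta_a.\label{eq:w3}
\end{align}
The middle inequality in \eqref{eq:w1} is the condition $\delta_a\le\delta_b^3$ for $a<b$. For distinct indices, \eqref{eq:w2} is the triangle inequality for the numbers $\log\delta_a$; its other cases follow from \eqref{eq:w1}. For \eqref{eq:w3}, bound $\delta_{b\wedge m}$ by $\delta_m$ and treat $m\le a$ and $m>a$ separately.

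We look for $V$ in the form
\[
V_{ab}=\one_{a=b}+w_{ab}\,(y_{ab}-u\one_{a=b}),\qquad y_{ab}\in\mathcal B .
\]
Let $\ell(y)$ stand for any affine function of $y$ whose coefficients, including the constant one, are $O(\beta)$. Let $q(y)$ stand for any quadratic form with coefficients $O(1)$. Row $a$ of $J$ is $O(\delta_a)$, so \eqref{eq:w1} gives
\begin{equation}\label{eq:JVup}
(JV)_{ab}=\delta_a\big(2\cdot\one_{a=b}+\ell(y)\big),\qquad a\le b .
\end{equation}
Below the diagonal, we isolate the term $J_{bb}V_{ba}$ and bound the others by \eqref{eq:w3}:
\[
(JV)_{ba}=\delta_a\big(2y_{ba}+\ell(y)\big),\qquad a<b .
\]
In $(V-I)^T(V-I)$, the kernel $u$ only enters through the summands with $m\in\{a,b\}$. Hence \eqref{eq:w2} gives
\[
(V^TV-I)_{ab}=w_{ab}\big(y_{ab}+y_{ba}-2u\one_{a=b}+\ell(y)+q(y)\big),\qquad a\le b .
\]
Recall that $\delta_a\le w_{ab}$ for $a\le b$, with equality if $a=b$. The symmetry of $JV$ and equation \eqref{eq:riccati} are thus together equivalent to a system
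\[
y_{ba}=\ell(y)\quad(a<b),\qquad\quad y_{ab}+y_{ba}=\ell(y)+q(y)\quad(a\le b).
\]
Substituting the first group of equations into the second puts it in the form $y=\ell(y)+q(y)$. For small $\beta$, the right-hand side is a contraction of a ball of radius $O(\beta)$ into itself, so there is a solution $y=O(\beta)$. Then \eqref{eq:form} follows from \eqref{eq:w1}, \eqref{eq:JVup} and the symmetry of $JV$.
\end{proof}

We now prove Theorem \ref{thm:upper}.

\begin{proof}
Let $A$ be as in (i). The matrix $\tilde L_t:=\bar L_t^{-1}L_t$ is the Cholesky factor of $\bar L_t^{-1}A_t\bar L_t^{-T}$, which is within $O(\beta)$ of $I$ in $\mathcal H$. Near the identity, the Cholesky factor is a convergent power series in the entries, and $\mathcal H$ is a Banach algebra. Hence $\tilde L$ is within $O(\beta)$ of $I$ in $\mathcal H$.

The interaction of the reference \eqref{eq:ref} is
\[
\Lambda_{st}=\eps^{-1}I+\bar L_s^{-T}\diag\Big(\frac{\rho_a}{1-\rho_a^2}\Big)\bar L_t^{-1}.
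\]
For $s\ne t$, the matrix $N=L_s^T\Lambda_{st}L_t$ of \eqref{eq:foc} therefore equals $\hat N/u$, where
\begin{equation}\label{eq:Nhat}
\hat N:=\tilde L_s^T\diag\Big(\frac{1-\delta_au}{\delta_a(2-\delta_au)}\Big)\tilde L_t+\frac u\eps\,L_s^TL_t .
\end{equation}
This is a matrix over $\mathcal B$, and the diagonal factor has entries $(1+O(\beta))/(2\delta_a)$. As $\tilde L$ is lower triangular, entry $(a,b)$ of the first term only involves the $\delta_m$ with $m\ge a\vee b$. The second term is $O(1/\eps)=O(\beta/\delta_d)$. Consequently
\[
\hat N=(2\Delta)^{-1}+\tilde N,\qquad\tilde N_{ab}=O(\beta/\delta_{a\vee b}).
\]
Both $\Delta\tilde N$ and $\tilde N\Delta$ are $O(\beta)$. By Neumann series, $\hat N$ has an inverse $J$ over $\mathcal B$, and
\begin{equation}\label{eq:J}
J=2\Delta\,(I+O(\beta))=(I+O(\beta))\,2\Delta .
\end{equation}
The two expressions together give the hypothesis of Lemma \ref{lem:graded}. Let $V$ be the matrix that it provides.

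We check that $V(s,t)$ is the normalized cross-covariance of $\pi_{st}$. By \eqref{eq:form}, $JV$ is positive-definite at every $(s,t)$ when $\beta$ is small. If $s\ne t$, then \eqref{eq:riccati} gives $\|V(s,t)\|<1$ and
\[
V(I-V^TV)^{-1}=(uJ)^{-1}=N .
\]
This is \eqref{eq:foc}, so $\pi_{st}$ has cross-covariance $L_sV(s,t)L_t^T$. In particular $V(t,s)=V(s,t)^T$. If $s=t$, then $V$ is orthogonal by \eqref{eq:riccati}, and $J$ is positive-definite by \eqref{eq:Nhat}. As $JV$ is also positive-definite, uniqueness of the polar decomposition gives $V(t,t)=I$.

It remains to see that $V$ is a covariance kernel. The covariance of $W$ is $K_W=(I-\Delta)+k\Delta$, and \eqref{eq:form} reads
\[
V=K_W+\Delta^{1/2}E\Delta^{1/2},\qquad E=O(\beta).
\]
Choose $\beta$ so that each entry of $E$ has norm at most $1/(2d)$. By Lemma \ref{lem:algebra}(iii), $\Delta^{1/2}E\Delta^{1/2}$ lies between $-\frac12k\Delta$ and $\frac12k\Delta$. Since $I-\Delta$ is a positive-semidefinite kernel, $V$ lies between $\frac12K_W$ and $\frac32K_W$. Let $\xi$ be a centered Gaussian process with covariance $V$. Then $X_t=L_t\xi_t$ satisfies \eqref{eq:coherent}, which proves (i) and (ii).

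For (iii), take $A=\bar A$, so that $\Lambda_{st}=u^{-1}\bar L_s^{-T}J^{-1}\bar L_t^{-1}$. By \eqref{eq:J}, $\sigma_a(\Lambda_{st})\asymp1/(\delta_au)$, with constants independent of $\beta$. In particular $\sigma_d(\Lambda_{st})\gtrsim1/(\beta\eps)$, which gives Assumption \ref{hyp} for small $\beta$. The covariance of $(W_s,W_t)$ has eigenvalues $\delta_au$ and $2-\delta_au\ge1$. Passing to $\Sigma_{st}$ is a congruence by $\diag(\bar L_s,\bar L_t)$, which changes the ordered eigenvalues by bounded factors.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two properties sought in \cite{fgp}, resolution invariance and tunable regularity, can be achieved together and exactly. On any grid, it suffices to sample the Gaussian vector whose cross-covariances are those of all the couplings $\pi_{t_it_j}$. Under Theorem \ref{thm:upper} this vector exists, and its consecutive pairs have the same laws as in the Markov chain of \cite{fgp}.

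Three features of this construction cannot be avoided by a reference that does not cancel the transport term. The assembly is not Markovian in general (Proposition \ref{prop:markov}). The marginals must be restricted (Proposition \ref{prop:global}). Most importantly, for small $\eps$ the reference must be anisotropic on the scales $\eps^3,\eps^9,\dots,\eps^{3^{d-1}}$ (Corollary \ref{cor:lower}). At those scales it is the reference, and no longer the squared Euclidean cost, that selects the transport map.

Our exponents are sharp for a fixed dimension and a fixed neighbourhood, and we have not tracked how the constants depend on either. The lower bound concerns exact coherence on an open set of curves. It does not rule out coherence along a single special curve, nor invariance in an approximate or limiting sense. Finally, the construction uses only a few properties of the Mat\'ern kernel, chiefly that $k^2$ is dominated by a multiple of $k$. It does not cover the heat kernel.

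\begin{thebibliography}{99}

\bibitem{ag} M.~Abdelgalil and T.~T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.

\bibitem{aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem{boissard} E.~Boissard, T.~Le~Gouic, and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 21(2):740--759, 2015.

\bibitem{cgs} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41(6):2554--2576, 2010.

\bibitem{fgp} P.~Freulon, N.~Georgakis, and V.~Panaretos. Entropic optimal transport beyond product reference couplings: the Gaussian case on Euclidean space. arXiv:2507.01709, version of April 2026.

\bibitem{gp} N.~Georgakis and V.~M. Panaretos. Gaussian entropic transport and trajectory reconstruction in Hilbert space. arXiv:2612.46966.

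\bibitem{janati} H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{ley} A.~Ley. On the Markov transformation of Gaussian processes. arXiv:2412.10001, 2024.

\bibitem{mallasto} A.~Mallasto, A.~Gerolin, and H.~Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. \emph{Information Geometry}, 5(1):289--323, 2022.

\bibitem{pz} V.~M. Panaretos and Y.~Zemel. \emph{An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\bibitem{uhlmann} A.~Uhlmann. Parallel transport and ``quantum holonomy'' along density operators. \emph{Reports on Mathematical Physics}, 24(2):229--240, 1986.

\bibitem{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{yun} H.~Yun. Spectral shrinkage of Gaussian entropic optimal transport. arXiv:2512.19457, 2025.

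\end{thebibliography}

\appendix
\section{Auxiliary results}

The following lemma is an application of the classical description of products of reproducing kernels \cite{aronszajn}. Write $k_t:=k(\cdot,t)\in\mathcal H$. Let $\mathcal B$ be the space of functions $f(s,t)=\langle k_s,\mathsf F k_t\rangle_{\mathcal H}$, where $\mathsf F$ is a bounded operator on $\mathcal H$, and set $\|f\|_{\mathcal B}:=\|\mathsf F\|$. The $k_t$ span a dense subspace, so $f$ determines $\mathsf F$ and $\mathcal B$ is a Banach space.

\begin{lem}\label{lem:algebra}
For the Mat\'ern kernel $k$, there is a constant $\kappa=\kappa(\nu)$ such that the following holds.
\begin{enumerate}
\item[(i)] The space $\mathcal B$ contains $k$, the constants, and the functions $g(s)h(t)$ with $g,h\in\mathcal H$, the latter with norm $\|g\|_{\mathcal H}\|h\|_{\mathcal H}$. Moreover $|f(s,t)|\le\|f\|_{\mathcal B}$.
\item[(ii)] For pointwise products, $\|ff'\|_{\mathcal B}\le\kappa\|f\|_{\mathcal B}\|f'\|_{\mathcal B}$ and $\|gh\|_{\mathcal H}\le\sqrt\kappa\,\|g\|_{\mathcal H}\|h\|_{\mathcal H}$. Up to rescaling their norms, $\mathcal B$ and $\mathcal H$ are thus Banach algebras.
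\item[(iii)] Let $E$ be a $d\times d$ matrix over $\mathcal B$ whose entries have norm at most $1/(2d)$. For all finite families $t_i\in[0,1]$ and $x_i\in\R^d$,
\[
\Big|\sum_{i,j}x_i^TE(t_i,t_j)x_j\Big|\le\frac12\sum_{i,j}k(t_i,t_j)\,x_i^Tx_j .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $\mathsf F$ to be the identity or an operator of rank one, and recall that $1\in\mathcal H$ and $\|k_t\|_{\mathcal H}=1$.

For (ii), let $\varrho$ be the spectral density of $k$. For any $\omega$ and $\zeta$, one of $|\zeta|$ and $|\omega-\zeta|$ is at least $|\omega|/2$. Hence
\[
(\varrho*\varrho)(\omega)\le2\varrho(\omega/2)\le2^{2\nu+2}\varrho(\omega).
\]
With $\kappa:=2^{2\nu+2}$, the kernel $\kappa k-k^2$ is therefore positive-semidefinite. Equivalently, $k_t\mapsto k_t\otimes k_t$ extends to an operator $\mathsf D:\mathcal H\to\mathcal H\otimes\mathcal H$ of norm at most $\sqrt\kappa$. The product $ff'$ is represented by $\mathsf D^*(\mathsf F\otimes\mathsf F')\mathsf D$, and $gh=\mathsf D^*(g\otimes h)$.

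For (iii), put $g_a:=\sum_i(x_i)_a\,k_{t_i}$. The left-hand side is at most
\[
\frac1{2d}\sum_{a,b}\|g_a\|_{\mathcal H}\|g_b\|_{\mathcal H}\le\frac12\sum_a\|g_a\|_{\mathcal H}^2,
\]
and the last quantity is the right-hand side.
\end{proof}

\end{document}
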